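# Lower Bounds for the Clever Shopper Problem with Equal Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulteau, Hermelin, Labarre and Vialette (2018) solve Clever Shopper with equal prices by trying all $2^m$ sets of shops. We prove unconditionally that pure dynamic programming, modelled by $(\max,+)$-circuits whose inputs are the discounts, cannot lower the base 2. For every $\varepsilon>0$ there is a $\delta>0$ such that $(2-\varepsilon)^m$ gates are needed even to approximate the best total discount within a factor $1+\delta$. This holds when all shops have the same threshold and the same constant number of books, every book is sold by at most two shops, and two shops share at most one book. In graph terms, the bound applies to maximum-weight $k$-orientable induced subgraphs of bounded-degree simple graphs, for every sufficiently large constant $k$. For arbitrary algorithms, when books may be sold by any number of shops, we show that a base below 2 would yield one for CNF-Sat with clauses of unbounded width, and that a subexponential dependence on $m$ would imply FPT = W[1].

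## 1 Introduction

Bulteau et al. [3] introduced the Clever Shopper problem, in which a customer buys $n$ books from $m$ shops, and shop $s$ refunds a discount $d_s$ once the customer spends at least $t_s$ there. They proved that the problem is W[1]-hard for parameter $m$, but becomes fixed-parameter tractable when all prices are equal. Their algorithm for that case runs one matching computation for each of the $2^m$ sets of shops. We ask whether this enumeration can be avoided.

If every book is sold by at most two shops, the question is about graphs. It includes Independent Set and, more generally, the search for a largest induced subgraph that can be oriented with indegrees at most $k$. The complementary problem is known as Orientable Deletion [10] or Bounded-Density Vertex Deletion [1, 15]. Enumeration has been beaten for many induced subgraph problems (see [2]). For instance, Fomin et al. [7] use dynamic programming to obtain the single base $1.7347$ for a wide range of classes of bounded treewidth. Pilipczuk and Pilipczuk [17] obtain a base $2-\varepsilon_k$ for $k$-degenerate graphs, and ask whether it can be made independent of $k$.

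Until recently, one would have argued against such improvements from the Strong Exponential Time Hypothesis. The subexponential algorithms for 3-Sat announced in [5, 16] remove that option. Unconditional bounds are available for *pure* dynamic programs, which only add and take maxima [11, 13]. Gashkov and Sergeev [8] obtained nearly maximal bounds of this kind for algebraically constructed families of solutions. Korhonen [14] proved bounds for weighted Independent Set that imply a $2^{\Omega(m)}$ bound for Clever Shopper. Independent Set cannot give a base above $3^{1/3}$, however, since a graph has at most $3^{m/3}$ maximal independent sets.

Our main result (Theorem 1) is that the optimal base for pure dynamic programming is exactly 2, even with two shops per book. More precisely, the base for $k$-orientable induced subgraphs of bounded-degree simple graphs tends to 2 as $k$ grows, even if a small constant relative error is allowed. In this model, the weighted, orientable analogue of the question in [17] therefore has a negative answer. We also give a short reduction showing that, when books may be sold by many shops, any algorithm with a base below 2 would beat exhaustive search for unrestricted CNF-Sat. The same reduction raises the W[1]-hardness proved in [3] for the number of chosen shops to W[2]-hardness.

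We now fix our definitions. All prices are equal to 1 throughout.

> **Clever Shopper (unit prices)**
>
> **Input:** a bipartite graph recording which of $n$ books are sold by which of $m$ shops; a threshold $t_s$ and a discount $d_s\ge0$ for each shop $s$; a budget.
>
> **Question:** can each book be assigned to a shop selling it so that $n$, minus the discounts of the shops $s$ receiving at least $t_s$ books, is within the budget?

A set of shops is *attainable* if some assignment reaches all their thresholds. For fixed availabilities and thresholds, the best total discount is a function of $\mathbf d=(d_s)$:
$$\operatorname{opt}(\mathbf d)=\max_{T\text{ attainable}}\ \sum_{s\in T}d_s .$$

A *$(\max,+)$-circuit* has the variables $d_s$ and real constants as sources, and each gate outputs the maximum or the sum of its two inputs. It *$(1+\delta)$-approximates* the instance if its output lies between $\operatorname{opt}(\mathbf d)/(1+\delta)$ and $\operatorname{opt}(\mathbf d)$ for all $\mathbf d\ge0$. The circuit may depend arbitrarily on the availabilities and thresholds, so all matching computations are free. The algorithm of [3] yields an exact circuit with $O(m2^m)$ gates.

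We write $a^+=\max(a,0)$, and $e_G(Y)$ for the number of edges of $G[Y]$. A vertex set $Y$ is *$k$-orientable* if $G[Y]$ has an orientation with all indegrees at most $k$. The binary entropy function is denoted by $\operatorname{ent}$, so that $\sum_{i\le\alpha N}\binom Ni\le2^{\operatorname{ent}(\alpha)N}$ for $\alpha\le1/2$.

## 2 Hardness Results

We begin with arbitrary algorithms. A few books that are sold everywhere turn the collection of discounts into a covering problem.

**Proposition 1.** *Hitting Set with $m$ elements and solution size $\kappa$ reduces in polynomial time to Clever Shopper with $m$ shops, unit prices, unit discounts and equal thresholds, in such a way that every solution uses exactly $\kappa$ shops. In particular, this case is W[2]-hard for the number of chosen shops.*

*Proof (reduction from Hitting Set).* Assume that there are $M\ge1$ sets, all non-empty, and that $1\le\kappa\le m$. Each element becomes a shop with threshold $M$. Each set becomes a book sold by its elements. Add $(\kappa-1)M$ books sold by every shop, and set the budget to $\kappa M-\kappa$.

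($\Rightarrow$) Given a hitting set of size $\kappa$, buy the first $M$ books from its shops. Use the other books to bring each of these shops up to $M$ purchases.

($\Leftarrow$) Obtaining $\kappa$ discounts uses all $\kappa M$ books, so the $\kappa$ shops concerned hit every set. ∎

The consequences for running times follow from known techniques: the block encoding of Cygan et al. [6], Schuler's width reduction [18], and an argument of Chen et al. [4].

**Corollary 1.** *Consider Clever Shopper with unit prices.*

1. *If it can be solved in time $c^m(n+m)^{O(1)}$ with $c>1$, then for every $c'>c$, CNF-Sat with $N$ variables and $M$ clauses of any width can be solved in time $c'^N(N+M)^{O(1)}$.*
2. *If it can be solved in time $2^{m/\iota(m)}(n+m)^{O(1)}$, with $\iota$ computable, non-decreasing and unbounded, then FPT = W[1].*

*Proof.* (1) Fix $b$ and an even $b'$ with $\binom{b'}{b'/2}\ge2^b$ and $c^{b'/b}\le c'$. Let $w=\lceil\log_{c'}(M+1)\rceil$, and suppose first that all clauses have width at most $w$.

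Split the variables into blocks of at most $b$. Give each block a set $E$ of $b'$ elements, and encode its assignments by distinct halves of $E$. The sets to be hit are:

- all subsets of each $E$ of size $b'/2+1$;
- the complement in $E$ of each half that encodes no assignment;
- for each clause and each assignment to its blocks that falsifies it, the union of the complements of the corresponding halves.

The hitting sets containing half of all elements are exactly the encodings of satisfying assignments. There are $O(N+M2^{bw})$ sets, which is polynomial. Proposition 1 gives the claimed running time.

If a clause is wider than $w$, branch: either shorten it to its first $w$ literals, or set those literals to false. At most $(M+1)^j$ leaves use the second option $j$ times, and they have at most $N-jw$ variables. Finally, $\sum_{j\le N}(M+1)^jc'^{N-jw}\le(N+1)c'^N$.

(2) The existence of a $\kappa$-clique in a $\nu$-vertex graph is expressed by a polynomial-size CNF formula on $N=\kappa\lceil\log_2\nu\rceil$ variables. It is satisfiable if and only if some $N$ literals hit all clauses and all complementary pairs. This gives $m=2N$ shops. Either $\iota(m)\ge2\kappa$ and the algorithm runs in polynomial time, or $m$ is bounded by a computable function of $\kappa$. ∎

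## 3 Pure Dynamic Programming

Proposition 1 relies on books that are widely available. Our main result needs neither such books nor a complexity assumption.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and every sufficiently large $k$, there is a $\delta>0$ such that, for all sufficiently large $m$, some unit-price instance with $m$ shops has the following properties:*

- *every shop sells exactly $5k$ books and has threshold $4k$;*
- *every book is sold by at most two shops, and two shops share at most one book;*
- *every $(\max,+)$-circuit that $(1+\delta)$-approximates the instance has at least $(2-\varepsilon)^m$ gates.*

These instances correspond to simple graphs $G$ of maximum degree at most $5k$. Vertices are shops, edges are books, and private books complete the stock of each shop. A set $T$ is attainable if and only if it is $k$-orientable. Indeed, each shop of $T$ can afford to lose $k$ books, and we direct each edge of $G[T]$ towards the end where it is not bought.

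We will construct a graph whose nearly largest $k$-orientable sets are very numerous, yet cannot be assembled from two large independent choices. We first obtain this behaviour from local constraints on Boolean variables.

A *$(C,q)$-system* on a set $X$ of $N$ variables consists of a map $\chi:\{0,1\}^q\to\{0,1\}$ and ordered $q$-subsets $X_1,\dots,X_p$ of $X$, with each variable in at most $C$ of them. For $x\subseteq X$, let $x|_v\in\{0,1\}^q$ be its indicator vector on $X_v$. Given a *target* $\sigma\in\{0,1\}^p$, we say that $x$ *violates* constraint $v$ if $\chi(x|_v)\ne\sigma_v$. Two families of sets are *separated* if every member of one is disjoint from every member of the other.

**Lemma 1.** *For all $\alpha\in(0,1/2)$ and $L\ge1$, there are $C$, $q$ and $\gamma>0$ such that every multiple $N$ of $q$ admits a $(C,q)$-system with $p\le N/(8L)$ and the following property. For every target and all separated families $\mathcal A,\mathcal B$ of more than $2^{\operatorname{ent}(\alpha)N}$ subsets of $X$ each, some union $a\cup b$ with $a\in\mathcal A$ and $b\in\mathcal B$ violates at least $\gamma N$ constraints.*

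*Proof.* Let $C=\lceil64/\alpha\rceil$, and take $q\ge8LC$ with $2^{\alpha q/2-1}\ge3q$. Let the $p=CN/q$ sets $X_v$ be the parts of $C$ independent random partitions of $X$ into $q$-sets.

For $I\subseteq X$ with $|I|\ge\alpha N$, call $v$ *poor* if $|X_v\cap I|<\alpha q/2$. For a fixed set $P$ of at least $p/4$ indices, $\sum_{v\in P}|X_v\cap I|$ has mean at least $\alpha q|P|\ge\alpha CN/4$. The Chernoff bound also holds for sampling without replacement, so all of $P$ is poor with probability at most $e^{-\alpha CN/32}\le e^{-2N}$. There are at most $4^N$ pairs $(I,P)$. We may therefore fix the partitions so that every such $I$ has fewer than $p/4$ poor indices.

Next, choose $\chi$ so that it is non-constant on the unions of any two separated families of $3q$ subsets of $\{1,\dots,q\}$. These $9q^2$ unions are distinct, so a random $\chi$ fails with probability at most $2^{6q^2}2^{1-9q^2}<1$.

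By the Sauer–Shelah lemma, $\mathcal A$ and $\mathcal B$ shatter sets $I$ and $J$ of size at least $\alpha N$. Draw $a\in\mathcal A$ and $b\in\mathcal B$ independently, so that $a\cap I$ and $b\cap J$ are uniformly distributed. At least $p/2$ indices $v$ are poor for neither $I$ nor $J$.

For such a $v$, each value of $a|_v$ has probability at most $2^{-\alpha q/2}$. The values of probability at least $2^{-q-1}$ have total probability at least $1/2$, so there are at least $3q$ of them. The same holds for $b|_v$. By the choice of $\chi$, constraint $v$ is violated with probability at least $2^{-2q-2}$. Taking expectations proves the lemma with $\gamma=2^{-2q-3}C/q$. ∎

The core of the proof is that orientability can express any such system, using one vertex per variable and only a small proportion of additional vertices. We prove this in Appendix A.

**Proposition 2.** *Fix $C$, $q$ and $L\ge26$. For every sufficiently large $k$ there is an integer $K$ such that the following holds for all sufficiently large multiples $N$ of $K$. Given a $(C,q)$-system on $X$ with $p\le N/(8L)$, there are a target $\sigma$, an integer $\kappa$ and a simple graph $G$ on a vertex set $V\supseteq X$, with $|V|\le(1+6/L)N$ and maximum degree at most $5k$, such that:*

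*(a) at least $2^{(1-1/L)N}$ sets of size $\kappa$ are $k$-orientable;*

*(b) every $k$-orientable set $T$ has $|T|\le\kappa$, and $T\cap X$ violates at most $K(\kappa-|T|)$ constraints.*

It remains to count gates. Every node $v$ of a circuit with variables indexed by $V$ *produces* a set $\Pi_v\subseteq\mathbb N^V$. A variable produces its unit vector, a constant produces the zero vector, a max gate takes the union, and a sum gate takes the Minkowski sum. Let $\Pi$ be the set produced at the output. We identify sets with their indicator vectors and write $|a|$ for the coordinate sum of $a$. The next lemma is the argument of Gashkov and Sergeev [8], applied separately to each coordinate sum.

**Lemma 2.** *Let $\Theta\ge1$, and let $\mathcal F\subseteq\{0,1\}^V$ contain no sum $\mathcal A+\mathcal B$ of subsets of $\mathbb N^V$ with $|\mathcal A|,|\mathcal B|>\Theta$. Suppose that a circuit has $S$ gates and that every $f\in\Pi$ with $|f|\ge\kappa'$ lies in $\mathcal F$. Then there are at most $(S+1)(|V|+1)^2\Theta^3$ such vectors $f$.*

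*Proof.* Let $\Pi_{v,i}=\{a\in\Pi_v:|a|=i\}$, and call $(v,i)$ *large* if $|\Pi_{v,i}|>\Theta$. For a large pair, at most $\Theta$ vectors $b\in\mathbb N^V$ satisfy $b+\Pi_{v,i}\subseteq\mathcal F$.

At most $(|V|+1)\Theta$ of the vectors $f$ belong to a pair at the output that is not large. For any other $f$, walk down from the output, maintaining a node $v$ and a decomposition $f=a+b$ such that
$$a\in\Pi_v,\qquad b+\Pi_v\subseteq\Pi,\qquad (v,|a|)\text{ is large}.$$
At a max gate, $a$ is produced by one input. At a sum gate, it is the sum of vectors produced by the two inputs. Move to an input if its vector belongs to a large pair, adding the other summand, if any, to $b$.

Sources have no large pairs, so the walk stops at a gate $v$. Every vector of $b+\Pi_{v,|a|}$ lies in $\Pi$ and has coordinate sum $|f|$, hence lies in $\mathcal F$. Given $v$ and $|a|$, this leaves at most $\Theta$ choices for $b$. Since the walk stopped, there are at most $2\Theta$ choices for $a$ at a max gate, and at most $(|V|+1)\Theta^2$ at a sum gate. Summing over $v$ and $|a|$ gives the bound. ∎

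*Proof (of Theorem 1).* Take $\alpha$ small and $L$ large in terms of $\varepsilon$. Apply Lemma 1 and Proposition 2, with $N$ the largest multiple of $Kq$ satisfying $(1+6/L)N\le m$. We pad $G$ to $m$ vertices with isolated vertices. Their discounts can be set to 0, so it suffices to bound circuits for $G$. Choose $\delta\in(0,1/4)$ with $2K\delta<\gamma$ and $\operatorname{ent}(2\delta)\le\alpha$.

Let $\mathcal F$ be the family of $k$-orientable sets of size at least $\kappa'=(1-\delta)\kappa$. By (b), each of them violates at most $K\delta\kappa<\gamma N$ constraints. Set $\Theta=2^{(6/L+\operatorname{ent}(\alpha))N}$, and suppose that $\mathcal A+\mathcal B\subseteq\mathcal F$ with $|\mathcal A|,|\mathcal B|>\Theta$. Then $\mathcal A$ and $\mathcal B$ are separated families of sets, and each has more than $2^{\operatorname{ent}(\alpha)N}$ traces on $X$. This contradicts Lemma 1, so $\mathcal F$ satisfies the hypothesis of Lemma 2.

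Now consider a $(1+\delta)$-approximating circuit with $S$ gates. We analyse $\Pi$ as in [13]. Scaling $\mathbf d$ towards infinity makes the constants negligible, so $\max_{a\in\Pi}\langle a,\mathbf d\rangle$ is also a $(1+\delta)$-approximation. Taking unit vectors for $\mathbf d$ shows that every $a\in\Pi$ is a set. Taking $\mathbf d=a$ shows that it is $k$-orientable, and hence that $|a|\le\kappa$.

Finally, take for $\mathbf d$ one of the sets $T$ from (a). Some $a\in\Pi$ has $|a\cap T|\ge\kappa'$, and therefore differs from $T$ in at most $2\delta\kappa$ vertices. A given $a$ is this close to at most $2^{\operatorname{ent}(2\delta)|V|}\le2^{2\alpha N}$ sets. Thus $\Pi$ contains at least $2^{(1-1/L-2\alpha)N}$ sets of size at least $\kappa'$. Lemma 2 gives
$$S+1\ \ge\ 2^{(1-19/L-2\alpha-3\operatorname{ent}(\alpha))N}\big/(m+1)^2 .$$
Since $N\ge m/(1+6/L)-O(1)$, we obtain $S\ge(2-\varepsilon)^m$ for large $m$. ∎

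## 4 Positive Results

Both $k$ and $\delta$ depend on $\varepsilon$ in Theorem 1. Standard arguments show that neither dependence can be removed.

**Proposition 3.** *Unit-price instances admit $(\max,+)$-circuits with $O((2-\varepsilon)^m)$ gates in each of the following cases:*

1. *for exact solutions, with $\varepsilon=\varepsilon(b)>0$, when every shop sells at most $b$ books and every book is sold by at most two shops;*
2. *for $(1+\delta)$-approximations, with $\varepsilon=\varepsilon(\delta)>0$, on all instances.*

*Proof.* (1) Discard the shops that cannot reach their threshold, and call two shops adjacent if they share a book. A maximal attainable set meets every closed neighbourhood. We can greedily find $m/(b^2+1)$ disjoint closed neighbourhoods, each of size at most $b+1$. Hence there are at most $2^m(1-2^{-b-1})^{m/(b^2+1)}$ maximal attainable sets, and the circuit evaluates each of them.

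(2) Split the shops evenly into $j=\lceil1/\delta\rceil+1$ parts, and evaluate the attainable sets that avoid some part. One part carries at most a fraction $1/j$ of the optimal discount. ∎

The restriction to pure dynamic programming also matters. For fixed $k$ and unit discounts, an instance from Theorem 1 is expressed by a 3-CNF formula of size $O(m)$, consisting of local constraints and a counter. The algorithms announced in [5, 16] therefore solve it in time $2^{o(m)}$. None of our lower bounds uses those results.

## 5 Conclusion

The base 2 in the equal-price algorithm of [3] is optimal for pure dynamic programming, even when every book is sold by at most two shops. With unrestricted availability, it is optimal for all algorithms unless exhaustive search can be beaten for CNF-Sat of unbounded width.

We do not know whether arbitrary algorithms can achieve a base below 2 when every book is sold by at most two shops but shops may have large stocks. It would also be interesting to prove Theorem 1 for $k$-degenerate subgraphs, where the orientation must be acyclic.

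## A Proof of Proposition 2

We use two classical theorems.

- **Hakimi [9].** Given non-negative integer capacities $c$, a graph $G$ has an orientation with indegree at most $c(u)$ at each vertex $u$ if and only if $e_G(Y)\le c(Y)$ for every vertex set $Y$.
- **Hajnal–Szemerédi [12].** A graph of maximum degree less than $r$ can be partitioned into $r$ independent sets whose sizes differ by at most one.

The idea is to give each constraint a single vertex, its *checker*, whose load encodes $x|_v$ as a number. A complete bipartite gadget forces the loads of a team of checkers to be majorised by a prescribed multiset, as in the Gale–Ryser theorem. This bounds a strictly convex quadratic function of the loads from above. Edges between the variables bound the same function from below, so the loads must form exactly the prescribed multiset.

The coefficients involved are large, and some are negative. We realise them in a simple graph up to errors that depend on only a few counts, and we control these counts with vertices called *pins*. A last step makes all capacities equal.

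Let $R=2^q-1$. We choose constants $\Delta$, $\ell$, $D$, $k$ in this order, each sufficiently large in terms of $C,q,L$ and its predecessors. Additive $O(1)$ terms are independent of $N$.

### A.1 Loads and crowns

For $x\subseteq X$, let $\bar x_u=1$ if $u\notin x$, and $\bar x_u=0$ otherwise. Give the variables of $X_v$ the weights $w_{vu}=1,2,\dots,2^{q-1}$ in order, and let $w_{vu}=0$ for $u\notin X_v$. The number
$$y_v(x)=\sum_u w_{vu}\bar x_u\in\{0,\dots,R\}$$
determines $x|_v$, by the same rule for every $v$. Define
$$Q(x)=\sum_v\sum_{\theta=0}^{R-1}(y_v(x)-\theta)^+=\sum_v\binom{y_v(x)+1}{2}=\sum_{\{u,u'\}}\mu_{uu'}\bar x_u\bar x_{u'}+\sum_u\lambda_u\bar x_u,$$
where $\mu_{uu'}=\sum_vw_{vu}w_{vu'}$ and $\lambda_u=\sum_v\binom{w_{vu}+1}{2}$.

Form a multigraph on $X$ and the $p$ checkers. It has $\mu_{uu'}$ edges of the *first kind* between distinct variables $u$ and $u'$, directed arbitrarily. It has $2Rw_{vu}$ edges of the *second kind* from $u$ to checker $v$. Every checker has degree $2R^2$. Let $\Delta$ bound all degrees and all $\lambda_u$.

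A *bundle* is a matching $\{u_iu'_i\}$ of at most $\ell$ edges of one kind, with tails $u_i$ and heads $u'_i$. Its *crown* consists of the edges $u_iu'_j$ with $i\ne j$.

We partition the multigraph greedily into bundles, one at a time. An unused edge of the right kind may join the current bundle if neither of its ends belongs to the bundle or is adjacent to it in an earlier crown. At most $2\Delta^2\ell^2$ edges are excluded by this rule, so all but $O(1)$ bundles reach size $\ell$. By construction, the crowns are edge-disjoint.

We start our graph $H$ with the union of the crowns, and discard the multigraph itself. No further edges of $H$ will lie inside $X$.

Consider a bundle with tail set $U$ and head set $U'$. If it is of the first kind, the number of its crown edges inside $x$ is
$$(|x\cap U|-1)(|x\cap U'|-1)+|U|-1-\sum_i\bar x_{u_i}\bar x_{u'_i}.\tag{1}$$
If it is of the second kind, its crown gives checker $u'_i$ exactly $|x\cap U|-1+\bar x_{u_i}$ neighbours in $x$. Write $U\to v$ for the tail sets of the $2R^2$ bundles containing checker $v$. The number of neighbours of $v$ in $x$ is then
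$$\sum_{U\to v}|x\cap U|-2R^2+2Ry_v(x).\tag{2}$$

### A.2 Classes and pins

We define a family of subsets of $X$, called *classes*, with repetitions allowed. It consists of:

1. all tail sets, and the head sets of bundles of the first kind;
2. sets covering each variable $u$ exactly $\lambda_u$ times;
3. further sets, chosen so that every variable lies in exactly $2\Delta$ classes in total.

For items 2 and 3, cut each set $\{u:u\text{ must be covered at least }j\text{ times}\}$ into pieces of size $\ell$ and one remainder. All classes have size at most $\ell$, and there are $2\Delta N/\ell+O(1)$ of them.

Fix a *reference set* $x^*\subseteq X$ of size $N/2$, to be specified later, and put $g=e_H(x^*)$. For $x\subseteq X$, let
$$\eta_U=|x\cap U|-|x^*\cap U|,\qquad \eta=\sum_U|\eta_U|.$$
In $e_H(x)+Q(x)$, the last terms of (1) cancel the quadratic part of $Q$. The linear part of $Q$ is the sum of $|U|-|x\cap U|$ over the classes in item 2. What remains depends only on the counts $|x\cap U|$, and changes by at most $\ell$ when one count changes by 1. Hence
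$$e_H(x)+Q(x)\ \ge\ g+Q(x^*)-\ell\eta.\tag{3}$$

Pairs of vertices with complementary loads can enforce linear equations (see also [15]). We need them to charge $2\ell$ per unit of $\eta$, while using far fewer than $\ell$ vertices per class. A weak form of Kashin's embedding of $\ell_2$ into $\ell_1$ provides this.

**Lemma 3.** *Let $\rho=\lceil50\ln(2\ell+1)\rceil$. For every $t$, there are $\rho t$ vectors $\xi\in\{-1,1\}^t$, not necessarily distinct, such that $\sum_\xi|\langle\xi,a\rangle|\ge\sqrt t\,\|a\|_1$ for all $a\in\{-\ell,\dots,\ell\}^t$.*

*Proof.* Choose the vectors uniformly and independently. For $a\ne0$, the second moment of $\langle\xi,a\rangle$ is $\|a\|_2^2$ and the fourth is at most $3\|a\|_2^4$. By the Paley–Zygmund inequality, $|\langle\xi,a\rangle|\ge\|a\|_2/2$ with probability at least $3/16$. The probability that this holds for fewer than $3\rho t/32$ vectors is at most $e^{-3\rho t/128}<(2\ell+1)^{-t}$. So some choice works for all $a$, and gives a sum of at least $(3\rho t/64)\|a\|_2\ge t\|a\|_2\ge\sqrt t\,\|a\|_1$. ∎

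Let $t=16\ell^2$. Partition the classes greedily into groups of at most $t$ pairwise disjoint classes. A class meets at most $2\Delta\ell$ classes, so all but $O(1)$ groups are full. Pad the others with empty sets.

For each group $U_1,\dots,U_t$ and each vector $\xi$ from Lemma 3, add two pins to $H$. One is adjacent to $\bigcup_{\xi_i=1}U_i$ and the other to $\bigcup_{\xi_i=-1}U_i$. The capacity of a pin is its number of neighbours in $x^*$. Its *overload* is its number of neighbours in $x$ minus its capacity.

If $|x|=N/2$, the overloads sum to $\rho t\sum_U\eta_U=0$, because every variable lies in the same number of classes. The overloads of two paired pins differ by $\sum_i\xi_i\eta_{U_i}$, so Lemma 3 shows that the absolute overloads sum to at least $4\ell\eta$. Therefore
$$\text{the positive overloads sum to at least }2\ell\eta.\tag{4}$$

### A.3 Teams and hubs

Define the target by $\sigma_v=\chi(x^*|_v)$. For each of the two target values, split the checkers with that value, in index order, into *teams* of size $\ell$ and one remainder.

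For each team and each *level* $i\in\{1,\dots,R\}$, add $2R$ *hubs* adjacent to the whole team. The capacity of each such hub is the number of checkers $v$ in the team with $y_v(x^*)\ge i$. The capacity of checker $v$ is $c(v)=\sum_{U\to v}|x^*\cap U|$. By (2), for $0\le\theta\le R$, the number of edges joining $v$ to $x$ or to hubs of level greater than $\theta$ is
$$c(v)+2R\,(y_v(x)-\theta)+\sum_{U\to v}\eta_U.\tag{5}$$

This completes $H$. Let $A$ be its set of checkers, hubs and pins, and let $c$ denote their capacities. For large $\ell$ and $N$,
$$|A|\le p+2R^2(p/\ell+2)+4\rho\Delta N/\ell+O(1)\le N/(4L).$$
All degrees and capacities in $H$ are at most a constant $D$ that does not depend on $x^*$. Define
$$F(x)=\max_{A'\subseteq A}\big(e_H(x\cup A')-c(A')\big)-g .$$

**Lemma 4.** *If $|x|=N/2$, then $F(x)\ge0$, and $x$ violates at most $\ell F(x)$ constraints.*

*Proof.* For a team $\tau$ and $0\le\theta<R$, let
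$$\Phi_{\tau,\theta}=\sum_{v\in\tau}(y_v(x)-\theta)^+-\sum_{v\in\tau}(y_v(x^*)-\theta)^+ .$$
Fix $\theta$. Put into $A'$ all pins with positive overload. For each team with $\Phi_{\tau,\theta}>0$, also include its checkers with $y_v(x)>\theta$ and its hubs of level greater than $\theta$. These hubs have total capacity $2R\sum_{v\in\tau}(y_v(x^*)-\theta)^+$. Each class satisfies $U\to v$ for at most $\ell$ checkers, so (4) and (5) give
$$F(x)+g\ \ge\ e_H(x)+2\ell\eta-\ell\eta+2R\sum_\tau\Phi_{\tau,\theta}^+ .$$
Average over the $R$ values of $\theta$ and apply (3). Since $Q(x)-Q(x^*)=\sum_{\tau,\theta}\Phi_{\tau,\theta}$, we obtain
$$F(x)\ \ge\ \sum_{\tau,\theta}\big(2\Phi^+_{\tau,\theta}-\Phi_{\tau,\theta}\big)=\sum_{\tau,\theta}|\Phi_{\tau,\theta}| .$$
Thus all but at most $F(x)$ teams have $\Phi_{\tau,\theta}=0$ for every $\theta$. In such a team, taking differences in $\theta$ shows that the values $y_v(x)$ and $y_v(x^*)$ form the same multiset. Each $x|_v$ then equals $x^*|_{v'}$ for some $v'$ in the team, so $\chi(x|_v)=\sigma_{v'}=\sigma_v$. ∎

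### A.4 Equal capacities

Let $h=k-D$ and $z=\lfloor h/L\rfloor$, so that $h\ge26z$. For large $k$ we have
$$z>D,\qquad z\ge\frac{2h}{3L},\qquad\binom{2z}{2}\ge2hD+2zD+h .$$
Let $K$ be a multiple of $4h$ with $K\ge5k\ell+11kC$.

By the Hajnal–Szemerédi theorem, $X$ splits into *blocks* of size $4h$ that are independent in $H$. Split each block into two *cells* of size $2h$. These choices depend only on $H[X]$, and hence not on $x^*$. A set $x\subseteq X$ is *balanced* if it contains exactly $h$ variables of each cell.

Direct every edge of $H[X]$ from the tail side of its crown to the head side. For a block $\Omega$, let $g_\Omega$ be the number of edges of $H[x^*]$ pointing into $\Omega$. Then $\sum_\Omega g_\Omega=g$, and $0\le g_\Omega\le2hD$ if $x^*$ is balanced.

The *profile* of a balanced reference set consists of its target $\sigma$, its counts $|x^*\cap U|$, the multiset of values $y_v(x^*)$ in each team, and its numbers $g_\Omega$. There are at least $2^N(2h+1)^{-N/(2h)}$ balanced sets, and at most
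$$2^{p}\,(\ell+1)^{2\Delta N/\ell+(R+1)p/\ell+O(1)}\,(2hD+1)^{N/(4h)}$$
profiles. Recall that $p\le N/(8L)$. For large $\ell$, $k$ and $N$, some profile is therefore shared by at least $2^{(1-1/L)N}$ balanced sets. We take one of them as $x^*$.

We obtain $G$ from $H$ as follows.

1. Turn every block into a clique.
2. Attach to each cell $z$ new *ballast* vertices and $9z$ new *guards*. Guards have capacity 0.
3. Attach each vertex of $A$ to a cell containing none of its $H$-neighbours, with at most $z$ such vertices per cell. This can be done greedily, since at most $|A|/z\le3N/(8h)$ of the $N/(2h)$ cells become full.
4. Join every attached vertex to all variables of its cell.
5. Join every guard or vertex $a\in A$ to $D-c(a)$ ballast vertices of its cell.
6. On the $2z$ ballast vertices of each block $\Omega$, place a simple graph of minimum degree at least $2D$ with exactly $2hD+2zD+h-g_\Omega$ edges. To do so, start from the $D$-th power of a cycle and add edges.

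The graph $G$ is simple and has at most $N+11zN/(2h)\le(1+6/L)N$ vertices. A variable has degree at most $4h+12z\le5k$. Any other vertex is adjacent to the $2h$ variables of its cell and to at most $12z$ further vertices. Set $\kappa=N/2+|V\setminus X|$.

Let $Z$ be the set of ballast vertices, and define the *excess* of $Y\subseteq V$ as $\operatorname{ex}(Y)=e_G(Y)-k|Y|$. For balanced $x$, the set $x\cap\Omega$ and the ballast of $\Omega$ together span
$$\binom{2h}2+2zh+(2hD+2zD+h-g_\Omega)=k(2h+2z)-g_\Omega\tag{6}$$
edges. Steps 4 and 5 give each guard or vertex $a\in A$ exactly $k-c(a)$ new edges to $x\cup Z$. So for every $A'\subseteq A$ and every set $P$ of guards,
$$\operatorname{ex}(x\cup Z\cup A'\cup P)=e_H(x\cup A')-c(A')-g.\tag{7}$$

### A.5 Proof of (a)

Let $x$ be balanced, with the same profile as $x^*$. We orient the subgraph induced by $x\cup(V\setminus X)$, which has $\kappa$ vertices.

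Direct the $H$-edges between $x$ and $A$ into $A$. Direct an edge between a checker $v$ and a hub into the hub if and only if its level is at most $y_v(x)$. The profiles agree, so every pin and hub receives exactly its capacity. So does every checker, by (5) with $\theta=y_v(x)$. Direct the new edges at guards and at vertices of $A$ into those vertices, whose indegrees all become $k$.

The edges of $H[x]$ keep their fixed directions. They give each $u\in x$ an indegree $\pi(u)\le D$, with total $g_\Omega$ in block $\Omega$. Put $\pi=0$ on $Z$.

For each block $\Omega$, it remains to orient the graph on the set $W$ consisting of $x\cap\Omega$ and the ballast of $\Omega$. By Hakimi's theorem, we must check that
$$e_G(Y)+\pi(Y)\le k|Y|\qquad\text{for all }Y\subseteq W.$$
Equality holds for $Y=W$ by (6). There are two cases.

- If $Y$ contains at most $2D$ variables, then $|Y|\le4z$, and the left side is at most $(2z+D)|Y|\le k|Y|$.
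- Otherwise $W\setminus Y$ contains $j\le2h-2D-1$ variables. They meet $j\,(2h-(j+1)/2)\ge jk$ clique edges of $G[W]$. Each ballast vertex of $W\setminus Y$ meets $h$ edges to variables and at least $2D$ ballast edges, and each of the latter is counted at most twice. Passing from $W$ to $Y$ thus removes at least $k|W\setminus Y|$ edges, which proves the inequality.

Hence every balanced set with the chosen profile yields a $k$-orientable set of size $\kappa$.

### A.6 Proof of (b)

Let $T$ be $k$-orientable and let $j=(\kappa-|T|)^+$. Add $j$ arbitrary vertices to obtain a set $T'$ with $|T'|\ge\kappa$. Subsets of $T$ have excess at most 0, so subsets of $T'$ have excess at most $5kj$.

Let $x=T'\cap X$, and let $r$ be the number of vertices of $V\setminus X$ missing from $T'$. For each cell $\Gamma$, put $b_\Gamma=|x\cap\Gamma|-h$, and let $\beta=\sum_\Gamma b_\Gamma^+$. Since $|T'|\ge\kappa$, we have $\sum_\Gamma b_\Gamma\ge r\ge0$. We can therefore turn $x$ into a balanced set $x'$ by removing $\beta$ variables from the cells with $b_\Gamma>0$ and adding at most $\beta$ variables to the cells with $b_\Gamma<0$.

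Let $Y$ consist of $x'$, $Z$, a set $A'$ attaining $F(x')$, and the guards of the cells with $b_\Gamma>0$. By (7), $\operatorname{ex}(Y)=F(x')$. We transform $Y$ into a subset of $T'$ in two steps.

First, delete the vertices of $Y\setminus X$ that are missing from $T'$. There are at most $r$ of them, each with at most $h+12z$ neighbours in $Y$. As $k\ge h$, the excess drops by at most $12zr$.

Second, replace $x'$ by $x$. This has the following effects.

- For every integer $b\ge-2h$ we have $\binom{2h+b}2-\binom{2h}2\ge2hb$. The changes in the numbers of clique edges and of vertices thus raise the excess by at least $(2h-k)\sum_\Gamma b_\Gamma\ge(h-D)r$.
- At most $\beta$ variables leave. Their cells have no guards in $Y$, so each takes away at most $D+2z\le3z-1$ non-clique edges.
- A cell with $b_\Gamma>0$ and $r_\Gamma$ missing guards gains $(9z-r_\Gamma)b_\Gamma$ edges to guards. This is at least $3zb_\Gamma-r_\Gamma h/2$. The inequality is clear if $r_\Gamma\le6z$, and otherwise its right side is negative because $b_\Gamma\le h$. Summing over cells, the gain is at least $3z\beta-rh/2$.

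The resulting set lies in $T'$. Since $h/2\ge13z\ge D+12z$, we conclude that
$$5kj\ \ge\ F(x')+\beta+(h/2-D-12z)\,r\ \ge\ F(x')+\beta .$$

By Lemma 4, $F(x')\ge0$. If $|T|\ge\kappa$, then $j=0$ and hence $\beta=0$. This gives $|T\cap X|\le N/2$, so $|T|=\kappa$. In all cases, therefore, $|T|\le\kappa$ and $j=\kappa-|T|$.

Finally, Lemma 4 shows that $x'$ violates at most $5k\ell j$ constraints. The set $T\cap X$ differs from $x'$ in at most $2\beta+j\le11kj$ variables, each of which occurs in at most $C$ constraints. Hence $T\cap X$ violates at most $(5k\ell+11kC)\,j\le K(\kappa-|T|)$ constraints. ∎
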